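\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
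\newtheorem{definition}[theorem]{Definition}

\begin{document}
\SetEndCharOfAlgoLine{}
\title{Testing cluster structure of directed graphs\\ requires a logarithmic gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph is $(k,\phi)$-clusterable if its vertices split into at most $k$ parts of inner conductance at least $\phi$. A tester has to separate such graphs from graphs that are far from $(k,\phi^*)$-clusterable. The first testers for undirected graphs lost a factor of $\log n$ between $\phi$ and $\phi^*$, and later work removed this factor using $n^{1/2+\mu}$ queries. We show that it cannot be removed for regular directed graphs accessed through their out-neighbors. For fixed $k$, small fixed $\phi$, and any budget $q$ between $n^{0.51}$ and a small multiple of $n$, the best threshold achievable with $q$ queries is $\phi^*=\Theta(1/\log(n/q))$. In particular, every constant gap requires $\Omega(n)$ queries, already for testing expansion. The lower bound shows that a random regular digraph cannot be told apart from a random blow-up of a de Bruijn graph. The matching algorithm checks whether a matrix of random walk collision counts is close to rank $k$ in the cut norm.
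\end{abstract}

\section{Introduction}

This paper concerns property testing of directed graphs whose arcs can only be followed forwards. The input is a $d$-regular digraph $G=(V,E)$ on $n$ vertices: every vertex has $d$ outgoing and $d$ incoming arcs, with loops and parallel arcs permitted. An \emph{out-neighbor query} $(v,a)$ returns the head of the $a$th arc leaving $v$. This is the unidirectional model of Bender and Ron \cite{BR}, and it describes the access that a crawler has to a link graph or that a simulator gives to a Markov chain. An undirected graph of maximum degree $d$ fits the model once each edge is replaced by two opposite arcs and loops are added. In a general regular digraph the uniform distribution is still stationary for the random walk, but the walk need not be reversible.

We call $G$ $\epsilon$-far from a property if more than $\epsilon dn$ arcs must be inserted or deleted to reach a $d$-regular digraph with that property. The property we study is $(k,\phi)$-clusterability, which asks for a partition of $V$ into at most $k$ parts that each induce a graph of conductance at least $\phi$. A \emph{$(k,\phi,\phi^*,\epsilon)$-tester} accepts $(k,\phi)$-clusterable inputs and rejects inputs that are $\epsilon$-far from $(k,\phi^*)$-clusterable, in both cases with probability at least $\frac23$. The basic question is how close to $\phi$ a sublinear tester can bring $\phi^*$.

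For undirected graphs, much of the work on this question has been about a factor of $\log n$. When $k=1$, Czumaj and Sohler \cite{CS} proved that the collision tester of Goldreich and Ron \cite{GR} achieves $\phi^*=\Omega(\phi^2/\log n)$ with about $\sqrt n$ queries. Kale and Seshadhri \cite{KS} and Nachmias and Shapira \cite{NS} obtained $\phi^*=\Omega(\mu\phi^2)$ with about $n^{1/2+\mu}$ queries. Czumaj, Peng, and Sohler \cite{CPS15} gave the first tester for general $k$, under an extra condition on the outer conductance of the clusters. It again lost a factor of $\log n$, and they expected this loss to be necessary. The loss was removed by Silwal and Tidor \cite{ST} for $k=2$ and, concurrently, by Chiplunkar et al.\@ \cite{CKKMP} for all $k$. The latter paper also shows that $n^{1/2+\Omega(\phi^*)}$ queries are needed to distinguish an expander from a graph with a balanced cut of conductance $\phi^*$. Recent variants treat unions of expanders \cite{Mel} and large induced expanders \cite{PS}.

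Our main result is that without reversibility the logarithm is necessary, even for testers that make almost linearly many queries. Fix $d\ge2$, $k$, and $\phi\le\frac1{64}$, and let $\epsilon\le\phi^*/4$. We prove that every $(k,\phi,\phi^*,\epsilon)$-tester makes
\[
n\cdot 2^{-O(1/\phi^*)}
\]
out-neighbor queries. Thus $\Omega(n)$ queries are needed for every constant $\phi^*>0$, however small, and a tester with $n^{0.99}$ queries must have $\phi^*=O(1/\log n)$. The bound applies to adaptive testers with two-sided error.

We also give a matching algorithm. For any $2\le R\le\sqrt n$, it achieves $\phi^*=\Omega(\phi^2/\log R)$ with $(n/R)\cdot\mathrm{poly}(1/\epsilon,1/\phi,\log R)$ queries. For constant $\phi$, the two results show that the best threshold with $q$ queries is $\Theta(1/\log(n/q))$. If in-neighbors may be queried as well, the same algorithm achieves a constant threshold with $n^{0.51}$ queries, as in the undirected case. We do not determine the dependence on $\phi$: the algorithm has $\phi^2$ where the lower bound has $\phi$.

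We know of no earlier result on expansion testing that is specific to the unidirectional model. Czumaj, Peng, and Sohler \cite{CPS16} showed that a property testable with $O(1)$ queries in both directions is testable with $n^{1-\Omega(1)}$ out-neighbor queries. Peng and Wang \cite{PW} showed that the exponent can approach $1$. Our results give a natural gap problem with $n^{0.51}$ queries in the first model and $\Omega(n)$ in the second. For the different property of acyclicity, Yoshida \cite{Yos} proved a linear lower bound for tolerant testing, and Czumaj, Peng, and Wang \cite{CPW} proved near-linear lower bounds for testing.

Our algorithm builds on the idea of \cite{ST,CKKMP} that clusterability is a statement about the approximate rank of a matrix of inner products of walk distributions. Those papers estimate each entry of a small matrix accurately. Our walks may be too short for that, so we use a large matrix, most of whose entries may be zero, and measure its distance from low rank in the cut norm. Our lower bound hides labels on the vertices of a random graph, as does that of \cite{CKKMP}. There the correlation between labels decays exponentially along a path. Here it vanishes exactly after a bounded number of forward steps, and this is what permits a linear bound.

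The algorithm, \textbf{Rank-Test}, and the main theorem appear in Section \ref{sec:alg}. Sections \ref{sec:completeness} and \ref{sec:soundness} analyze the algorithm. Section \ref{sec:lower} proves the lower bound and can be read independently of them.

\subsection{Definitions}

For disjoint $S,S'\subseteq V$, let $e(S,S')$ count the arcs between $S$ and $S'$ in both directions. The \emph{conductance} of a nonempty set $S$ is
\[
\phi_G(S)=\frac{e(S,V\setminus S)}{2d|S|}.
\]
By regularity, as many arcs enter $S$ as leave it. So $\phi_G(S)$ is the probability that a random arc out of a random vertex of $S$ ends outside $S$.

\begin{definition}[Clusterability]
A set $C\subseteq V$ has \emph{inner conductance at least $\phi$} if $e(S,C\setminus S)\ge 2d\phi|S|$ for all $S\subseteq C$ with $|S|\le|C|/2$. The digraph $G$ is \emph{$(k,\phi)$-clusterable} if $V$ has a partition into at most $k$ such sets.
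\end{definition}

For undirected graphs this agrees with the definition in \cite{ST}.

Let $\Q$ be the matrix whose $(v,u)$ entry is $\frac1d$ times the number of arcs from $u$ to $v$, and let $\M=\frac12(\I+\Q)$ be the lazy walk matrix. When in-neighbor queries are available we replace $\Q$ by $\frac12(\Q+\Q^T)$, which makes $\M$ symmetric. In either case $\M$ is doubly stochastic, one step of the walk costs at most one query, and
\begin{equation}\label{eq:form}
\norm{\M\x}^2\le\ip{\x}{\M\x}=\norm{\x}^2-\frac1{4d}\sum_{(u,v)\in E}(x_u-x_v)^2 .
\end{equation}
The inequality follows by expanding $\frac14\norm{\x+\Q\x}^2$ and using $\norm{\Q\x}\le\norm{\x}$. We write $\One_S$ for the indicator vector of $S$, and $\p_u=\M^t\One_u$ for the endpoint distribution of a walk of length $t$ from $u$.

\begin{definition}[Cut norm]
For an $m$ by $m$ real matrix $\mathbf B$, let
\[
\norm{\mathbf B}_\square=\frac1{m^2}\max_{\x,\y\in[-1,1]^m}\x^T\mathbf B\y .
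\]
\end{definition}

\subsection{Preliminary Results}

Throughout, $\norm{\cdot}$ is the Euclidean norm or the associated operator norm, $\log$ is the natural logarithm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. We use three known results.

\begin{proposition}[Cheeger's inequality, see \cite{Moh}]\label{prop:cheeger}
Consider an undirected multigraph of maximum degree at most $\Delta$ in which every set $S$ of at most half the vertices has at least $\phi\Delta|S|$ boundary edges. If the entries of $\x$ sum to zero, then $\sum_{uv}(x_u-x_v)^2\ge\frac12\Delta\phi^2\norm{\x}^2$, where the sum is over edges.
\end{proposition}

\begin{proposition}[Horn's inequality \cite{Horn}]\label{prop:horn}
For square matrices $\mathbf A,\mathbf B$ of the same size and any $j$, we have $\prod_{i\le j}\sigma_i(\mathbf{AB})\le\prod_{i\le j}\sigma_i(\mathbf A)\sigma_i(\mathbf B)$.
\end{proposition}

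\begin{theorem}[Friedman \cite{Fri}]\label{thm:friedman}
Fix $d\ge2$ and $\xi>0$, and let $\mathbf P_1,\dots,\mathbf P_d$ be independent uniform $n$ by $n$ permutation matrices. With probability $1-o(1)$, the second largest eigenvalue of $\sum_a(\mathbf P_a+\mathbf P_a^T)$ is at most $2\sqrt{2d-1}+\xi$.
\end{theorem}

We also need to know that sampling roughly preserves the cut norm. Results of this kind are due to Alon et al.\@ \cite{AFKK} and to Rudelson and Vershynin \cite{RV}. We include a proof of the version we use.

\begin{lemma}\label{lem:sampling}
Let $X,Y,X_1,\dots,X_m,Y_1,\dots,Y_m$ be independent samples from a distribution $\nu$ on a finite set $\Omega$, and let $\kappa:\Omega^2\to\mathbb R$. Suppose that $\E\,\kappa(X,Y)^2\le b^2$ and that $\E[\kappa(X,Y)f(X)g(Y)]\le a$ for all $f,g:\Omega\to[-1,1]$. Then
\[
\E\norm{(\kappa(X_i,Y_j))_{i,j}}_\square\le a+\frac{4b}{\sqrt m}.
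\]
\end{lemma}
\begin{proof}
For distributions $\alpha,\alpha'$ on $\Omega$, let $D(\alpha,\alpha')$ be the maximum of $\iint\kappa(x,y)f(x)g(y)\,d\alpha(x)\,d\alpha'(y)$ over $f,g:\Omega\to[-1,1]$. Let $\nu_1$ and $\nu_2$ be the empirical distributions of the $X_i$ and of the $Y_j$. The cut norm in question is $D(\nu_1,\nu_2)$.

Fix $\alpha$ and put $h_f(y)=\int\kappa(x,y)f(x)\,d\alpha(x)$, so that $D(\alpha,\alpha')=\max_f\int|h_f|\,d\alpha'$. Let $\zeta_1,\dots,\zeta_m$ be independent uniform signs. Symmetrization and the contraction principle \cite[Lemmas 26.2 and 26.9]{SB} give
\[
\E D(\alpha,\nu_2)-D(\alpha,\nu)\le\frac2m\,\E\max_f\sum_j\zeta_j|h_f(Y_j)|\le\frac2m\,\E\max_f\sum_j\zeta_jh_f(Y_j).
\]
The last expression equals $\frac2m\E\int|\sum_j\zeta_j\kappa(x,Y_j)|\,d\alpha(x)$. By Cauchy--Schwarz, it is at most $\frac2{\sqrt m}(\E\int\kappa(x,Y)^2\,d\alpha(x))^{1/2}$. Taking $\alpha=\nu_1$ and averaging shows that $\E D(\nu_1,\nu_2)\le\E D(\nu_1,\nu)+2b/\sqrt m$. The same argument in the other variable gives $\E D(\nu_1,\nu)\le a+2b/\sqrt m$.
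\end{proof}

\section{Algorithm}\label{sec:alg}

\textbf{Rank-Test} has two free parameters: an integer $R$, which is the number of walks from each start vertex, and an accuracy $\delta$. Whenever we run it, we assume
\begin{equation}\label{eq:range}
\delta\le\frac1{110(k+1)},\qquad \frac{40}{\delta}\le R\le\sqrt n,
\end{equation}
and we set
\[
t=\left\lceil\frac{8(k+1)\log R}{\phi^2}\right\rceil,\qquad m=\left\lceil\frac{n}{\delta^4R^2}\right\rceil .
\]
The opening loop rejects graphs in which many walks fail to spread out. The remaining steps count collisions between two independent families of walks.

\begin{algorithm}[ht]
\For{$\lceil10/\delta\rceil$ rounds}{
Run $\lceil\delta R\rceil$ walks of length $t$ from one uniformly random vertex.\;
Reject $G$ if two of these walks have the same endpoint.\;
}
Choose vertices $u_1,\dots,u_m,v_1,\dots,v_m$ independently and uniformly.\;
Run $R$ walks of length $t$ from each of them. Let $X_i$ and $Y_j$ be the empirical endpoint distributions for $u_i$ and $v_j$.\;
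Form the $m$ by $m$ matrix $\K$ with entries $K_{ij}=n\ip{X_i}{Y_j}$.\;
Accept $G$ if some matrix $\K'$ of rank at most $k$ has $\norm{\K-\K'}_\square\le\delta$. Otherwise reject.\;
\caption{$\textbf{Rank-Test}(G,k,\phi,R,\delta)$}
\end{algorithm}

Since $R\le n/R$, the algorithm makes $O(tn/(\delta^4R))$ queries. The last step makes no queries, and we do not claim that it can be carried out quickly. Our main theorem gives the guarantees of \textbf{Rank-Test} together with the lower bound.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $d\ge2$ and $k\ge1$. There are a constant $c=c(d,k)>0$ and an absolute constant $C$ such that the following hold for $d$-regular digraphs on $n$ vertices and all $\epsilon,\phi,\phi^*\in(0,1]$. The implied constants depend only on $d$ and $k$.
\begin{enumerate}
\item Let $2\le R\le\sqrt n$ be an integer and let $\phi^*\le c\phi^2/\log R$. There is a $(k,\phi,\phi^*,\epsilon)$-tester that makes $O\big(\frac nR\cdot\frac{\log R}{\phi^2\epsilon^4}\big)$ out-neighbor queries.
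\item Let $0<\mu<1$ and $\phi^*\le c\mu\phi^2$. If in-neighbor queries are also allowed, there is a $(k,\phi,\phi^*,\epsilon)$-tester that makes $O\big(n^{1/2+\mu}\cdot\frac{\log n}{\phi^2\epsilon^4}\big)$ queries.
\item Let $\phi^*\le\phi\le\frac1{64}$ and $\epsilon\le\phi^*/4$. Let $n$ be a power of two with $\phi n$ sufficiently large in terms of $d$. Every $(k,\phi,\phi^*,\epsilon)$-tester that uses only out-neighbor queries makes at least
\[
\left\lfloor \phi n\cdot d^{-C(\phi/\phi^*+\log k)}\right\rfloor
\]
queries. This holds even if the tester only has to accept $(1,\phi)$-clusterable inputs.
\end{enumerate}
\end{theorem}

Part 2 is the analogue of the results of \cite{ST,CKKMP}. We include it so that the two query models can be compared at the same value of $\epsilon$.

\begin{corollary}\label{cor:tight}
Fix $d\ge2$, $k\ge1$, and $\phi\le\frac1{64}$. There is $c'>0$ such that the following holds when $n$ is a large power of two and $n^{0.51}\le q\le c'n$. The supremum of those $\phi^*\le\phi$ that admit a $(k,\phi,\phi^*,\phi^*/4)$-tester with $q$ out-neighbor queries is $\Theta(1/\log(n/q))$. With queries in both directions it is $\Theta(1)$.
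\end{corollary}
\begin{proof}
Part 3 gives $\phi^*=O(1/\log(n/q))$. In part 1, take $R=\lceil(n/q)^{1.01}\rceil\le\sqrt n$ and $\phi^*=c\phi^2/\log R$. The tester then makes $O((n/R)\log^5R)$ queries, which is at most $q$ if $c'$ is small. For the last claim, take $\mu=0.005$ in part 2.
\end{proof}

\section{Proof of Main Theorem}

\subsection{Completeness: accepting \texorpdfstring{$(k,\phi)$}{(k,phi)}-clusterable digraphs}\label{sec:completeness}

Let $G$ be $(k,\phi)$-clusterable. The argument has two steps.
\begin{itemize}
\item Lemma \ref{lem:singular} shows that $\M^t$ has at most $k$ large singular values. As is usual for non-reversible chains \cite{Fill}, singular values take the place of eigenvalues.
\item Lemma \ref{lem:complete} projects the empirical distributions onto the corresponding $k$ directions and bounds the remainder in the cut norm.
\end{itemize}

\begin{lemma}\label{lem:singular}
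If $G$ is $(k,\phi)$-clusterable, then $\sigma_{k+1}(\M^t)\le1/R$.
\end{lemma}
\begin{proof}
The vectors that sum to zero on every cluster form a subspace of codimension at most $k$. For such a vector $\x$, apply Proposition \ref{prop:cheeger} with $\Delta=2d$ inside each cluster. Eq.\@ \eqref{eq:form} then gives $\norm{\M\x}^2\le(1-\phi^2/4)\norm{\x}^2$. Hence $\sigma_{k+1}(\M)\le e^{-\phi^2/8}$. All singular values of $\M$ are at most $1$, so Proposition \ref{prop:horn} yields
\[
\sigma_{k+1}(\M^t)^{k+1}\le\prod_{i\le k+1}\sigma_i(\M^t)\le\sigma_{k+1}(\M)^t\le R^{-(k+1)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:complete}
\textbf{Rank-Test} accepts every $(k,\phi)$-clusterable digraph with probability at least $\frac45$.
\end{lemma}
\begin{proof}
Let $\W=\sum_u\p_u\p_u^T=\M^t(\M^t)^T$. By Lemma \ref{lem:singular}, $\tr\W\le k+n/R^2\le(k+1)n/R^2$. Two walks from a common random vertex collide with probability $\tr\W/n$. The opening loop has at most $11/\delta$ rounds with at most $\delta^2R^2$ pairs of walks each. It therefore rejects with probability at most $11(k+1)\delta\le\frac1{10}$.

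Let $\Pi$ be the orthogonal projection onto the complement of the top $k$ eigenvectors of $\W$, and put $\kappa(X,Y)=n\ip{\Pi X}{\Pi Y}$. The matrix $\K'$ with entries $K_{ij}-\kappa(X_i,Y_j)$ has rank at most $k$. If $X$ is the empirical distribution of $R$ walks from $u$, then
\begin{equation}\label{eq:moment}
\E[XX^T\mid u]=\Big(1-\frac1R\Big)\p_u\p_u^T+\frac1R\operatorname{diag}(\p_u).
\end{equation}
Since $\sum_u\p_u$ is the all-ones vector, $n\E[XX^T]=(1-\frac1R)\W+\frac1R\I$. So the matrix $\Sigma=n\Pi\,\E[XX^T]\,\Pi$ has $\norm{\Sigma}\le2/R$, and
\[
\E\,\kappa(X,Y)^2=\tr\Sigma^2\le4n/R^2 .
\]
If $|f|\le1$ and $\x$ is a unit vector, then $(\E[f(X)\ip{\x}{\Pi X}])^2\le\norm{\Sigma}/n$. Thus $\norm{\E[f(X)\Pi X]}^2\le2/(Rn)$, and so $\E[\kappa(X,Y)f(X)g(Y)]\le2/R$ whenever $|f|,|g|\le1$. Lemma \ref{lem:sampling} and Eq.\@ \eqref{eq:range} now give
\[
\E\norm{\K-\K'}_\square\le\frac2R+\frac{8\sqrt n}{R\sqrt m}\le\frac{\delta}{20}+8\delta^2\le\frac{\delta}{10}.
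\]
By Markov's inequality, the last step rejects with probability at most $\frac1{10}$.
\end{proof}

\subsection{Soundness: rejecting digraphs far from \texorpdfstring{$(k,\phi^*)$}{(k,phi*)}-clusterable}\label{sec:soundness}

The testers of \cite{CPS15,ST,CKKMP} find sparse cuts through \cite[Lemma 4.5]{CPS15}. That lemma bounds the conductance of the cuts by $O(\phi^*/\epsilon^2)$, which says nothing when $\epsilon$ is comparable to $\phi^*$. We need a bound that does not involve $\epsilon$. The plan is as follows.
\begin{itemize}
\item Lemmas \ref{lem:split} and \ref{lem:cuts} find $k+1$ large disjoint sets of conductance $O(\phi^*)$.
\item Lemma \ref{lem:gram} shows that the walks started from these sets remain far from linearly dependent. This is the only place where symmetry of $\M$ makes a difference.
\item Lemma \ref{lem:sound} shows that \textbf{Rank-Test} then rejects.
\end{itemize}

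The first lemma is essentially due to Tanaka \cite{Tan}; see also \cite{OT}. For $A\subseteq V$, let $h(A)$ be the minimum of $e(A_0,A_1)/\min(|A_0|,|A_1|)$ over all partitions of $A$ into two nonempty sets. We set $h(A)=\infty$ if $|A|=1$.

\begin{lemma}\label{lem:split}
Let $U\subseteq V$ be nonempty and let $\beta>0$. Either $U$ has a partition into at most $k$ parts $A$ with $h(A)\ge\beta$, or it has a partition into $k+1$ nonempty parts $A$ with $e(A,U\setminus A)\le2^k\beta|A|$.
\end{lemma}
\begin{proof}
Start with the single part $U$. While there are at most $k$ parts and some part $A$ has $h(A)<\beta$, split it along a cut $(A_0,A_1)$ attaining $h(A)$. For $S\subseteq A_0$, moving $S$ to the other side reduces $\min(|A_0|,|A_1|)$ by at most $|S|$. Optimality of the cut gives
\[
e(A_0,A_1)-e(S,A_1)+e(S,A_0\setminus S)\ge e(A_0,A_1)-h(A)|S|.
\]
Therefore $e(S,A\setminus S)\le2e(S,A_0\setminus S)+\beta|S|$, and the same holds for subsets of $A_1$. By induction, a part $A$ produced by $j$ successive splits satisfies
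\[
e(S,U\setminus S)\le2^je(S,A\setminus S)+(2^j-1)\beta|S|\qquad\text{for all }S\subseteq A.
\]
If the process reaches $k+1$ parts, take $S=A$ and use $j\le k$.
\end{proof}

\begin{lemma}\label{lem:cuts}
Let $\phi^*\le\frac1{6d}$, and put
\[
\eta=\frac{\epsilon}{10(k+2)^2},\qquad\psi=6(k+2)2^k\phi^* .
\]
If $G$ is $\epsilon$-far from $(k,\phi^*)$-clusterable, then there are disjoint sets $S_0,\dots,S_k$ with $|S_a|\ge\eta n$ and $\phi_G(S_a)\le\psi$ for all $a$.
\end{lemma}
\begin{proof}
Let $\beta=6d\phi^*\le1$ and $\beta'=2^k\beta$. The condition $\phi_G(S)\le\psi$ reads $e(S,V\setminus S)\le(2k+4)\beta'|S|$.

Start with $B=\emptyset$. While $|B|<2(k+1)\eta n$ and some nonempty $S\subseteq V\setminus B$ has $|S|<\eta n$ and $e(S,V\setminus(B\cup S))\le\beta'|S|$, add $S$ to $B$. At the end, $|B|\le(2k+3)\eta n$. The total number of arcs on the boundaries of the added sets is at most $\beta'|B|\le(2k+3)\beta'\eta n$. If $|B|\ge2(k+1)\eta n$, we can greedily form $k+1$ disjoint unions of added sets, each of size between $\eta n$ and $2\eta n$. These are the required sets.

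Otherwise, apply Lemma \ref{lem:split} to $U=V\setminus B$. If it returns $k+1$ parts, then each part $A$ has $|A|\ge\eta n$, since it could not be added to $B$. Moreover,
\[
e(A,V\setminus A)\le\beta'|A|+(2k+3)\beta'\eta n\le(2k+4)\beta'|A|,
\]
so again we are done.

It remains to rule out a partition of $U$ into at most $k$ parts with $h\ge\beta$. In that case we repair $G$. First delete all arcs that meet $B$. The total missing in-degree in $U$ equals the total missing out-degree, so at most $d|B|$ new arcs make $U$ regular again. Let $A$ be the largest part. Since $(k+1)|B|<n$, we have $|A|>|B|$. Choose a rooted spanning tree of $A$, ignoring directions, and assign to each $b\in B$ its own non-root vertex $a_b\in A$. Use $b$ to subdivide the tree arc between $a_b$ and its parent, and give $b$ a further $d-1$ loops. The result is $d$-regular, and we have changed at most $(4d+2)|B|\le\epsilon dn$ arcs.

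Consider a cut of the new part $A\cup B$ that is crossed by $g$ arcs, and let $S$ be a side with $|S\cap A|\le|A|/2$. Then $g\ge\beta|S\cap A|$. For each $b\in S\cap B$, either $a_b\in S$ or the arc between $b$ and $a_b$ is cut. Hence $|S|\le2|S\cap A|+g\le3g/\beta$, that is, $g\ge2d\phi^*|S|$. The other parts still have $h\ge\beta$. So the repaired digraph is $(k,\phi^*)$-clusterable, a contradiction.
\end{proof}

For disjoint sets $S_0,\dots,S_k$, let $\Gamma$ be the Gram matrix with entries
\[
\Gamma_{ab}=\frac1n\ip{\M^t\One_{S_a}}{\M^t\One_{S_b}}.
\]

\begin{lemma}\label{lem:gram}
Suppose that $|S_a|\ge\eta n$ and $\phi_G(S_a)\le\psi\le1$ for all $a$. If $t\psi\le\frac12$, then $\lambda_{\min}(\Gamma)\ge\eta/4$. If $\M$ is symmetric, then $\lambda_{\min}(\Gamma)\ge\eta(1-\psi)^{2t}$ for every $t$.
\end{lemma}
\begin{proof}
Let $\y$ be a unit vector and let $\x=\sum_ay_a\One_{S_a}$. Then $\norm{\x}^2\ge\eta n$ and $\y^T\Gamma\y=\norm{\M^t\x}^2/n$. A walk with a uniform start is uniform at all times, so it steps out of $S_a$ at any given time with probability at most $\psi|S_a|/(2n)$. Hence, for every $j$, the matrix $\M^j$ moves mass at most $j\psi|S_a|/2$ out of $S_a$. Being doubly stochastic, it moves the same mass into $S_a$. We have $(x_u-x_v)^2\le2x_u^2+2x_v^2$, and the left side is zero when $u$ and $v$ lie in the same $S_a$. Therefore
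\[
\norm{\x}^2-\ip{\x}{\M^j\x}=\frac12\sum_{u,v}(\M^j)_{vu}(x_u-x_v)^2\le j\psi\norm{\x}^2 .
\]
Taking $j=t$ gives $\norm{\M^t\x}\ge(1-t\psi)\norm{\x}$, which proves the first claim. If $\M$ is symmetric, take $j=1$ and apply Jensen's inequality in an orthonormal eigenbasis. This gives $\norm{\M^t\x}^2=\ip{\x}{\M^{2t}\x}\ge(1-\psi)^{2t}\norm{\x}^2$.
\end{proof}

\begin{lemma}\label{lem:sound}
If some disjoint sets $S_0,\dots,S_k$ have $\lambda_{\min}(\Gamma)>4(k+1)\delta$, then \textbf{Rank-Test} rejects with probability at least $0.99$.
\end{lemma}
\begin{proof}
Call $u$ \emph{heavy} if $\norm{\p_u}>40/(\delta R)$ and \emph{light} otherwise. Let $u$ be heavy, let $r=\lceil\delta R\rceil$, and put $z=r\norm{\p_u}>40$. The number $Z$ of colliding pairs among $r$ walks from $u$ satisfies $\E Z\ge z^2/4$ and
\[
\Var Z\le\E Z+r^3\sum_v\p_u(v)^3\le\E Z+z^3 .
\]
So $\Pr[Z=0]\le4/z^2+16/z<\frac12$. If at least $\delta n$ vertices are heavy, the opening loop rejects with probability at least $1-e^{-5}$. Assume from now on that fewer are.

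Let $S_a'$ be the set of light vertices of $S_a$, and let $\Gamma'$ be the Gram matrix of these sets. The vectors $\M^t\One_{S_a}$ and $\M^t\One_{S_a'}$ have entries in $[0,1]$ and differ by at most $\delta n$ in the $l_1$ norm. Hence $|\Gamma'_{ab}-\Gamma_{ab}|\le2\delta$. An unbiased estimate of $\Gamma'_{ab}$ is
\[
\widehat\Gamma_{ab}=\frac1{m^2}\sum_{i,j}H_{ij},\qquad H_{ij}=K_{ij}\One_{S_a'}(u_i)\One_{S_b'}(v_j).
\]

We bound its variance. Let $\W'=\sum_{u\text{ light}}\p_u\p_u^T$, so that $\W'\preceq\I$ and $\tr\W'\le1600n/(\delta R)^2$. By Eq.\@ \eqref{eq:moment}, the matrix $\Sigma_a=n\E[X_iX_i^T\One_{S_a'}(u_i)]$ satisfies $0\preceq\Sigma_a\preceq\W'+\I/R$. Consequently
\[
\E H_{ij}^2=\tr(\Sigma_a\Sigma_b)\le\tr\big((\W'+\I/R)^2\big)\le2\tr\W'+\frac{2n}{R^2}\le3202\,\delta^2m\le m.
\]
Conditioned on $(u_i,X_i)$, the mean of $H_{ij}$ lies in $[0,1]$, because $\E Y_j$ is the uniform distribution. So two distinct terms in the same row have covariance at most $1$, and likewise for columns. Terms that share neither a row nor a column are independent. Thus $\Var\widehat\Gamma_{ab}\le3/m\le3\delta^4$. By Chebyshev's inequality, every entry of $\widehat\Gamma-\Gamma'$ is at most $\delta$ in absolute value, except with probability $3(k+1)^2\delta^2<0.01$.

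Suppose that this event holds and that the algorithm accepts with the matrix $\K'$. Replacing $\K$ by $\K'$ in the definition of $\widehat\Gamma$ changes each entry by at most $\delta$ and produces a matrix of rank at most $k$. So $\Gamma$ is entrywise within $4\delta$ of a singular matrix. This gives $\lambda_{\min}(\Gamma)\le4(k+1)\delta$, a contradiction.
\end{proof}

\begin{proof}[Proof of parts 1 and 2 of Theorem \ref{thm:main}]
Take $c$ small enough that $\phi^*\le\frac1{6d}$, and let $\eta$ and $\psi$ be as in Lemma \ref{lem:cuts}. For part 1, set $\delta=\eta/(20(k+1))$; for small $c$ we have $t\psi\le\frac12$. For part 2, use the symmetric walk with $R=\lfloor\sqrt n\rfloor$ and $\delta=\eta n^{-\mu/4}/(20(k+1))$; for small $c$ we have $\psi\le1$ and $(1-\psi)^{2t}\ge n^{-\mu/4}$.

In both cases $O(tn/(\delta^4R))$ is the claimed query bound. If $R<40/\delta$, this bound is $\Omega(n)$ and we simply read all of $G$. Otherwise Eq.\@ \eqref{eq:range} holds and we run \textbf{Rank-Test}. Lemma \ref{lem:complete} gives completeness. If $G$ is $\epsilon$-far from $(k,\phi^*)$-clusterable, then Lemmas \ref{lem:cuts} and \ref{lem:gram} give $\lambda_{\min}(\Gamma)\ge5(k+1)\delta$, and Lemma \ref{lem:sound} gives soundness.
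\end{proof}

\subsection{Optimality: hiding sparse cuts from out-neighbor queries}\label{sec:lower}

By Lemma \ref{lem:gram}, a reversible walk retains a trace of a sparse cut at all times. A non-reversible walk need not. Consider the walk on $\{0,1\}^s$ that drops the first bit and appends a random one. Its transition graph is the de Bruijn graph, which has balanced cuts of conductance $O(1/s)$. Yet the walk is exactly uniform after $s$ steps. We hide this walk inside a random digraph.

Permutations $\pi_1,\dots,\pi_d$ of $V$ define a $d$-regular digraph in which the query $(v,a)$ returns $\pi_a(v)$. We call $a$ the \emph{label} of that arc. The \emph{prefix} and \emph{suffix} of a string in $\{0,1\}^s$ are its first and last $s-1$ bits.

\begin{definition}
Let $s\ge20$ be even and let $2^s$ divide $n$. Under the distribution $\cY$, the permutations $\pi_1,\dots,\pi_d$ are independent and uniform. Under $\cN_s$, we first choose a \emph{type} map $\tau:V\to\{0,1\}^s$ uniformly among the maps that take each value $n/2^s$ times. We then choose each $\pi_a$ independently and uniformly, subject to the condition that the prefix of $\tau(\pi_a(v))$ equals the suffix of $\tau(v)$ for all $v$.
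\end{definition}

Under $\cN_s$, each $\pi_a$ is a union of $2^{s-1}$ independent uniform bijections between sets of size $n/2^{s-1}$. The types are never shown to the tester. The proof proceeds as follows.
\begin{itemize}
\item Lemmas \ref{lem:pieces} and \ref{lem:far} show that a sample from $\cN_s$ is far from clusterable.
\item A tester with linearly many queries sees linearly many independent cycles. Lemma \ref{lem:flat} shows that, with high probability, every cycle it sees contains a long directed path.
\item Lemma \ref{lem:types} shows that such cycles make none of the constraints on the types redundant.
\item Lemmas \ref{lem:ratio} and \ref{lem:tv} conclude that the tester's view has nearly the same distribution under $\cY$ and $\cN_s$.
\end{itemize}

The sparse cuts come from the minimizer construction of \cite{SWA,RHHMY}, which was introduced for sampling substrings.

\begin{lemma}\label{lem:pieces}
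With probability at least $0.99$, a sample from $\cN_s$ has a partition into pieces of size at most $(s/2+1)2^{-s/2}n$ with at most $800dn/s$ arcs between different pieces.
\end{lemma}
\begin{proof}
Let $w=s/2$, and call a substring of $w$ consecutive bits a \emph{window}. Given a total order on $\{0,1\}^w$, group the vertices according to the least of the $w+1$ windows of their type. A given string is a window of at most a $(w+1)2^{-w}$ fraction of the types. This bounds the size of the pieces.

For a fixed pair $(v,a)$, the types of $v$ and $\pi_a(v)$ are the first and last $s$ bits of a uniform string of length $s+1$. This string has $w+2$ windows, and any two of them are equal with probability $2^{-w}$. When all are distinct, $v$ and $\pi_a(v)$ lie in different pieces only if the least window is the first or the last. So for a uniformly random order, the arc joins different pieces with probability at most
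\[
\frac2{w+2}+\binom{w+2}2 2^{-w}\le\frac8s .
\]
Fix an order for which this bound holds and apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:far}
Suppose that $G$ has a partition into pieces of size at most $n/(4k)$ with at most $\phi^*dn/5$ arcs between different pieces. Then $G$ is $(\phi^*/4)$-far from $(k,\phi^*)$-clusterable.
\end{lemma}
\begin{proof}
Let $G'$ be a $(k,\phi^*)$-clusterable digraph on $V$. Its clusters of size at least $n/(2k)$ cover at least $n/2$ vertices. For such a cluster $A$ and any piece $P$, we have $|A\cap P|\le|A|/2$. So $G'$ has at least $2d\phi^*|A\cap P|$ arcs between $A\cap P$ and $A\setminus P$. Summing over $A$ and $P$ counts each arc at most twice. Hence $G'$ has at least $\phi^*dn/2$ arcs between different pieces, which exceeds the count for $G$ by more than $\phi^*dn/4$.
\end{proof}

Now fix a deterministic algorithm that makes exactly $q$ distinct out-neighbor queries, where
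\begin{equation}\label{eq:budget}
q\le10^{-5}d^{-5s}n .
\end{equation}
Its transcript $H$ is a labeled digraph with $q$ arcs and $h\le2q$ vertices. Paths and cycles in $H$ ignore the directions of arcs unless they are called directed. A loop is a cycle, and so are two arcs with the same pair of ends.

\begin{definition}
A path or cycle in $H$ is \emph{flat} if it contains no directed path with $2s$ arcs. We write $Z(H)$ for the number of ordered pairs of vertices of $H$, equal pairs included, that are joined by a flat path.
\end{definition}

\begin{lemma}\label{lem:flat}
Under $\cY$, with probability at least $0.985$, the transcript $H$ has no flat cycle and $Z(H)\le400qd^{4s}$.
\end{lemma}
\begin{proof}
Number the vertices of $H$ in order of first appearance. A queried vertex that is new receives its number before the query is answered. Call an arc a \emph{collision} if its head already has a number when the query is answered. The other arcs form a forest $F$. Each vertex has at most one incoming arc in $F$, and that arc is created when the vertex is numbered. It follows that every path in $F$ consists of two directed paths, possibly trivial, that leave a common \emph{source}. If the path is flat, both have fewer than $2s$ arcs.

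An \emph{address} is a pair $(i,\omega)$, where $1\le i\le2q$ and $\omega$ is a sequence of fewer than $2s$ labels. It denotes the vertex, if there is one, reached from vertex number $i$ by following arcs of $F$ forwards with the labels $\omega$. If an address denotes $v$ in the final transcript, then it does so from the moment $v$ is numbered.

Fix a list of $j$ triples, each consisting of a tail address, a label, and a head address. Call the list \emph{realized} if its triples describe $j$ distinct collisions. We claim that
\begin{equation}\label{eq:realized}
\Pr[\text{the list is realized}]\le(2/n)^j .
\end{equation}
Call a query \emph{relevant} if its vertex and label agree with the tail and label of some triple. This is known before the query is answered. Since queries are distinct, each triple agrees with at most one query. So if the list is realized, there are exactly $j$ relevant queries, and each agrees with exactly one triple. Moreover, the head address of that triple already denotes a vertex when the query is made, and the answer is that vertex. Given the past, an answer equals a prescribed vertex with probability at most $1/(n-q)\le2/n$. Applying this to the relevant queries in the order they are made proves Eq.\@ \eqref{eq:realized}.

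A flat cycle consists of $j\ge1$ collisions alternating with $j$ flat paths in $F$, some of which may be single vertices. Going around the cycle, record the label and direction of each collision. For each path, record the number of its source and its two label sequences. There are fewer than $d^{2s}$ label sequences, so there are at most $(2d)^j(2qd^{4s})^j$ possible records. The record determines a list of $j$ triples, and the cycle realizes that list. Put $\theta=8qd^{4s+1}/n$, so that $\theta\le10^{-4}$ by Eq.\@ \eqref{eq:budget}. By Eq.\@ \eqref{eq:realized}, a flat cycle exists with probability at most $\sum_{j\ge1}\theta^j<0.005$.

A flat path with $j\ge0$ collisions is recorded in the same way, with $j+1$ paths in $F$. The record determines the addresses of its two ends. Hence
\[
\E Z(H)\le2qd^{4s}\sum_{j\ge0}\theta^j\le4qd^{4s},
\]
and Markov's inequality finishes the proof.
\end{proof}

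Call a map $\rho:V(H)\to\{0,1\}^s$ \emph{consistent} if the prefix of $\rho(v)$ equals the suffix of $\rho(u)$ for every arc of $H$ from $u$ to $v$.

\begin{lemma}\label{lem:types}
If $H$ has no flat cycle, then there are exactly $2^{sh-(s-1)q}$ consistent maps. For a uniformly random consistent map $\rho$, the strings $\rho(u)$ and $\rho(v)$ are independent and uniform whenever no flat path joins $u$ and $v$.
\end{lemma}
\begin{proof}
Define a multigraph $\widehat H$ on $V(H)\times\{1,\dots,s\}$. For each arc from $u$ to $v$ and each $1\le i<s$, join $(u,i+1)$ to $(v,i)$. A consistent map is the same as a choice of one bit for each component of $\widehat H$.

A non-backtracking walk in $\widehat H$ projects to a non-backtracking walk in $H$. The second coordinate falls by one when an arc is traversed forwards and rises by one when it is traversed backwards. So the projected walk never takes $s$ consecutive steps in the same direction. Suppose that it repeats a vertex. Then a shortest closed subwalk is a cycle. A directed path in that cycle is covered by at most two runs of steps in one direction, so it has at most $2s-2$ arcs. The cycle is therefore flat, contrary to the hypothesis.

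Thus every non-backtracking walk in $\widehat H$ projects to a flat path. In particular $\widehat H$ is a forest, so it has $sh-(s-1)q$ components. The $s$ copies of a vertex lie in distinct components. Copies of $u$ and $v$ can share a component only if a flat path joins $u$ and $v$. Both claims follow.
\end{proof}

We next compare the two probabilities of a single transcript, as in Patarin's technique \cite{Pat}. Since $q$ may be linear in $n$, the effect of sampling without replacement is large under each distribution. The proof shows that the two effects cancel.

\begin{lemma}\label{lem:ratio}
If $H$ has no flat cycle, then
\[
\Pr_{\cN_s}[H]\ge\Pr_{\cY}[H]\cdot\exp\Big(-\frac{(2^s+4)q+2^sZ(H)}{n}\Big).
\]
\end{lemma}
\begin{proof}
We may assume that $\Pr_{\cY}[H]>0$. The algorithm produces $H$ exactly when the input contains the labeled arcs of $H$. Write $T=2^s$ and $(x)_j=x(x-1)\cdots(x-j+1)$. If $H$ has $q_a$ arcs with label $a$, then $\Pr_{\cY}[H]=\prod_a1/(n)_{q_a}$.

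For a consistent map $\rho$, let $n_x=|\rho^{-1}(x)|$, and let $q_{a,y}$ count the arcs with label $a$ whose tail is mapped to a string with suffix $y$. Summing over the restriction of $\tau$ to $V(H)$ gives
\[
\Pr_{\cN_s}[H]=\sum_{\rho\text{ consistent}}A(\rho)B(\rho),\qquad
A(\rho)=\frac{\prod_x(n/T)_{n_x}}{(n)_h},\qquad B(\rho)=\prod_{a,y}\frac1{(2n/T)_{q_{a,y}}}.
\]
By Eq.\@ \eqref{eq:budget} we have $Th\le2Tq\le n/2$, so all the factors are positive.

We first bound $B(\rho)$. For a fixed label $a$, the product $(T/2)^{q_a}\prod_y(2n/T)_{q_{a,y}}$ has $q_a$ factors of the form $n-iT/2$, and each $i\ge0$ occurs at most $T/2$ times. List these factors in decreasing order with indices $j=0,\dots,q_a-1$. The $j$th is at most $n-j+T/2\le(n-j)e^{T/n}$. Multiplying over $j$ and $a$ gives
\begin{equation}\label{eq:B}
B(\rho)\ge(T/2)^qe^{-Tq/n}\Pr_{\cY}[H].
\end{equation}

To bound $A(\rho)$, let $\Psi(z)=\int_0^z\log(1-u/n)\,du$. The integrand is decreasing, so
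\[
\sum_{0\le i<n_x}\log\Big(1-\frac{Ti}n\Big)\ge\frac{\Psi(Tn_x)}T,\qquad
\sum_{0\le j<h}\log\Big(1-\frac jn\Big)\le\Psi(h)-\log\Big(1-\frac hn\Big)\le\Psi(h)+\frac{4q}n .
\]
The $T$ numbers $Tn_x$ lie in $[0,n/2]$ and have mean $h$, and $\Psi''\ge-2/n$ on this interval. Taylor's theorem at $h$ now gives
\begin{equation}\label{eq:A}
\log\big(T^hA(\rho)\big)\ge\frac1T\sum_x\Psi(Tn_x)-\Psi(h)-\frac{4q}n\ge-\frac Tn\sum_x\Big(n_x-\frac hT\Big)^2-\frac{4q}n .
\end{equation}
For a uniformly random consistent $\rho$, Lemma \ref{lem:types} shows that
\[
\E\sum_x\Big(n_x-\frac hT\Big)^2=\sum_{u,v\in V(H)}\Big(\Pr[\rho(u)=\rho(v)]-\frac1T\Big)\le Z(H).
\]
By Eq.\@ \eqref{eq:A} and Jensen's inequality, the average of $A(\rho)$ is at least $T^{-h}e^{-(TZ(H)+4q)/n}$. There are $T^h(T/2)^{-q}$ consistent maps. Combining these two facts with Eq.\@ \eqref{eq:B} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tv}
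For any randomized algorithm that makes at most $10^{-5}d^{-5s}n$ out-neighbor queries, the acceptance probabilities under $\cY$ and $\cN_s$ differ by at most $0.02$.
\end{lemma}
\begin{proof}
By fixing the random coins and padding with extra queries, we may assume that the algorithm is deterministic and makes exactly $q$ distinct queries, with $q$ as in Eq.\@ \eqref{eq:budget}. Suppose that $H$ satisfies the conclusion of Lemma \ref{lem:flat}. Then the fraction in Lemma \ref{lem:ratio} is at most $402d^{5s}q/n<0.005$, so $\Pr_{\cN_s}[H]\ge0.995\Pr_{\cY}[H]$. The remaining transcripts have probability at most $0.015$ under $\cY$. So the total variation distance, which equals $\sum_H\max(\Pr_{\cY}[H]-\Pr_{\cN_s}[H],0)$, is at most $0.02$.
\end{proof}

\begin{proof}[Proof of part 3 of Theorem \ref{thm:main}]
Let $L$ be the largest power of two that is at most $1/(64\phi)$, and let $n_0=n/L\ge64\phi n$. Let $s$ be the least even integer with
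\[
s\ge\frac{4000}{L\phi^*}+4\log_2k .
\]
Since $64\phi\le1/L<128\phi$, we have $s\ge4000+4\log_2k$ and $s=O(\phi/\phi^*+\log k)$. For a large absolute constant $C$, the bound in the theorem is at most $10^{-5}d^{-5s}n_0$. We may assume that it is at least $1$. Then $n_0\ge2^s$, and so $2^s$ divides $n_0$.

Draw a digraph $G_0$ on $n_0$ vertices from $\cY$ or $\cN_s$. Form $G$ by replacing each vertex $v$ with a chain $v_1,\dots,v_L$ that has $d$ parallel arcs from $v_i$ to $v_{i+1}$ for each $i<L$. An arc from $u$ to $v$ becomes an arc from $u_L$ to $v_1$. The digraph $G$ is $d$-regular on $n$ vertices, and a query to $G$ can be answered with at most one query to $G_0$.

Suppose that $G_0$ comes from $\cY$. Since $\sqrt{2d-1}/d\le\sqrt3/2<0.9$, Theorem \ref{thm:friedman} shows that, with probability at least $0.99$, its symmetrized adjacency matrix has second eigenvalue at most $1.8d$. In that case every set $U$ of at most $n_0/2$ vertices has at least $d|U|/10$ boundary arcs. Let $S$ be a set of at most $n/2$ vertices of $G$ with $g$ boundary arcs. Let $U$ index the chains contained in $S$, and let $b$ count the chains that $S$ splits. Then $db\le g$ and $d|U|/10\le g+2db\le3g$. Hence $|S|\le L(|U|+b)\le31Lg/d$, which gives $\phi_G(S)\ge1/(62L)\ge\phi$. So $G$ is $(1,\phi)$-clusterable.

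Suppose instead that $G_0$ comes from $\cN_s$. With probability at least $0.99$, Lemma \ref{lem:pieces} gives a partition of $G_0$, and we extend it to $G$ by keeping each chain whole. The pieces have size at most $(s/2+1)2^{-s/2}n\le n/(4k)$. At most $800dn_0/s\le\phi^*dn/5$ arcs join different pieces. By Lemma \ref{lem:far}, $G$ is $\epsilon$-far from $(k,\phi^*)$-clusterable.

A tester therefore accepts with probability at least $0.66$ in the first case and at most $0.35$ in the second. By Lemma \ref{lem:tv}, it makes more than $10^{-5}d^{-5s}n_0$ queries.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

The lower bound does not depend on allowing multigraphs. Deleting loops and merging parallel arcs gives simple digraphs with in-degrees and out-degrees at most $d$, and each query to them can be simulated with $d$ queries. This divides the number of arcs crossing a cut in each direction by at most $d$, and the proof of Lemma \ref{lem:far} does not use regularity. So part 3 also holds for simple bounded-degree digraphs, with a loss of a factor $d$ in the accepted conductance and in the number of queries.

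\end{document}
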